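# The Price of Certifying Kullback-Leibler Aggregation in Mixture Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood over the mixtures of $K$ known densities estimates a $D$-sparse mixture at the rate $D\log K/(n\kappa)$, where $\kappa$ is a compatibility constant. Exhaustive search removes $\kappa$. We ask which rate remains when the estimator has to report a valid bound on its own error, without knowing that the target is sparse. If the bound must be valid for every mixture, the optimal rate is $D\log K/(n\sqrt\kappa)$. If it must also be valid under misspecification, the optimal rate is $D\log K/(n\kappa)$, and maximum likelihood attains it. We then prove a converse for every bounded dictionary: wherever some procedure can certify the error $t/n$, with $t\ge1$, a weighted compatibility condition holds and maximum likelihood has risk at most of order $t^3(\log K)^5/n$. The exponent 3 is optimal.

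## 1 Introduction

Let $X_1,\dots,X_n$ be independent, with law $P^*$ and density $f^*$ with respect to a measure $\nu$. We are given $K\ge3$ densities satisfying
$$0<m\le f_j\le M,\qquad j\in[K].$$
For $\pi$ in the simplex $\mathbb B_+^K$, write $f_\pi=\sum_j\pi_jf_j$. The maximum likelihood estimator (MLE) $\hat\pi$ minimizes $L_n(\pi)=-\frac1n\sum_i\log f_\pi(X_i)$ over $\mathbb B^K_+$. The excess loss of a density $f$ is
$$\mathcal E(f)=\mathrm{KL}(f^*\|f)-\min_\pi \mathrm{KL}(f^*\|f_\pi).$$

Dalalyan and Sebbar (2017) showed that the MLE adapts to sparsity without any penalty. Their bound depends on the unknown weights, so a user cannot tell from it whether the error is of order $1/n$ or $1/\sqrt n$. We ask how much of this adaptation can be verified from the data.

A *certified aggregate* is a pair $(\tilde f,\hat r)$ consisting of a density estimator and a statistic with values in $[0,\infty]$, the *certificate*. It is *honest over* a class $\mathcal P$, at level $\delta\in(0,1/2)$, if
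$$\mathbf P_{f^*}\big(\mathcal E(\tilde f)\le\hat r\big)\ge1-\delta\qquad\text{for all }f^*\in\mathcal P .$$
We consider the class $\mathcal P_{\rm mix}$ of all mixtures $f_\pi$ and the class $\mathcal P_{\rm all}$ of all bounded densities. Neither involves sparsity.

Our contributions are as follows.

(a) Over $\mathcal P_{\rm all}$, the remainder term of Dalalyan and Sebbar can be certified. No procedure can in general certify a smaller order, so the factor $1/\kappa$ is an information-theoretic limit.

(b) Over $\mathcal P_{\rm mix}$, the factor $1/\kappa$ can be replaced by $1/\sqrt\kappa$, and this is optimal too.

(c) For every dictionary and every mixture, a nearly parametric error can be certified if and only if a weighted compatibility condition holds. In that case the MLE is nearly parametric as well. The relation between the two errors is cubic, and we show that the cube is attained.

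### 1.1 Related work

Our starting point is the following result. In it, $\kappa_\Sigma(J,3)$ is the compatibility constant of the Gram matrix of the dictionary in $L^2(P^*)$, and
$$\lambda=\big(\log(K/\delta)/n\big)^{1/2}.$$

**Theorem 1.1** (Dalalyan and Sebbar, 2017, Theorem 2.2). *There is $C=C(m,M)$ such that, with probability at least $1-2\delta$,*
$$\mathrm{KL}(f^*\|f_{\hat\pi})\le\inf_{J,\pi}\Big\{\mathrm{KL}(f^*\|f_\pi)+C\lambda\|\pi_{J^c}\|_1+\frac{C\lambda^2|J|}{\kappa_\Sigma(J,3)}\Big\}.$$

Estimation alone does not require compatibility. Model selection over all supports attains the rate $D\log K/n$ at $D$-sparse mixtures (Birgé, 2006; see Rigollet and Tsybakov, 2011, for regression). Accordingly, the lower bounds on prediction error that involve $\kappa$ concern particular methods. They cover the Lasso (Bellec, 2018; van de Geer, 2017) and, under a complexity assumption, polynomial-time estimators with sparse output (Zhang, Wainwright and Jordan, 2014). Ours hold for all procedures.

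In high-dimensional regression, honest confidence balls cannot adapt to sparsity below the squared radius $n^{-1/2}$ (Nickl and van de Geer, 2013). Convex constraints can remove this obstacle, as shown by Carpentier et al. (2019) for quantum states under isotropic designs and by Bellec (2016) for shape restrictions. Compton et al. (2026) give optimal worst-case estimation rates for mixtures with unbounded density ratios. To our knowledge, the dependence of an honest error bound on $\kappa$ has not been determined before.

Contribution (c) compares testing with estimation. In Gaussian models, local testing radii are known for several cones (Wei, Wainwright and Guntuboyina, 2019), and Jia and Polyanskiy (2025) obtain a quadratic comparison for orthosymmetric convex sets. General convex sets admit no such local comparison: at the apex of a circular cone of fixed aperture, the testing radius stays bounded as the dimension grows. We show that a cubic comparison holds without any symmetry, at a cost that is polylogarithmic in the number of vertices.

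### 1.2 Additional notation

Set $L=\log K$ and $V=M/m$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $m$ and $M$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P^*)$. The Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|_\nu$ satisfies $h^2\le\mathrm{KL}$. For two mixtures,
$$h^2(f,g)\asymp\mathrm{KL}(f\|g)\asymp\|f-g\|_\nu^2 .$$

For $J\subset[K]$, let $\kappa(J)$ be the largest $\kappa\in[0,1]$ such that
$$\sqrt\kappa\,\big(3\|x_J\|_1-\|x_{J^c}\|_1\big)\le3\sqrt{|J|}\,\Big\|\sum_jx_jf_j\Big\|_\nu\quad\text{whenever }\sum_jx_j=0. \tag{1}$$
If $f^*$ is a mixture, then $\kappa(J)\ge1\wedge(\kappa_\Sigma(J,3)/M)$. The class $\mathcal H(\gamma,D)$ of nearly-$D$-sparse mixtures consists of the $f_\pi$ with $\|\pi_{J^c}\|_1\le\gamma$ for some $|J|\le D$.

### 1.3 Agenda

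Section 2 gives two certified aggregates. Section 3 shows that they are optimal and then treats arbitrary dictionaries. Section 4 concludes. Upper bounds are proved in Section 5 and lower bounds in Section 6. Appendix A lists the standard tools that we use.

## 2 Oracle inequalities for honest certificates

We first equip the MLE with a certificate. Put $\zeta=9V^3\lambda$ and
$$\hat r_{\rm ML}=\max_{\pi\in\mathbb B_+^K}\big\{\zeta\|\pi-\hat\pi\|_1-L_n(\pi)+L_n(\hat\pi)\big\}.$$

**Theorem 2.1.** *The pair $(f_{\hat\pi},\hat r_{\rm ML})$ is honest over $\mathcal P_{\rm all}$. If moreover $f^*\ge m$ and $\pi^*$ minimizes $\mathrm{KL}(f^*\|f_\pi)$, then with probability at least $1-\delta$,*
$$\hat r_{\rm ML}\le C\min_{J\subset[K]}\Big\{\lambda\|\pi^*_{J^c}\|_1+\frac{\lambda^2|J|}{\kappa(J)}\Big\}.$$

This is a short consequence of the empirical process bound behind Theorem 1.1. When the mixture model is trusted, a different construction does better.

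**Theorem 2.2.** *There is a certified aggregate, depending only on the dictionary, $n$ and $\delta$, that is honest over $\mathcal P_{\rm mix}$ and has the following property. If $f^*=f_{\pi^*}$, then with probability at least $1-\delta$,*
$$\hat r\le C\min_{J\subset[K]}\Big\{\lambda\|\pi^*_{J^c}\|_1+\frac{\lambda^2|J|}{\sqrt{\kappa(J)}}\Big\}.$$

Honesty holds in both theorems whatever the values of $\kappa(J)$. Taking $J=\varnothing$ shows that both certificates are at most $C\lambda$.

The square root has a simple source. Since the weights sum to one, the mass outside $J$ is controlled by a linear functional of $f^*$, whose norm is of order $(|J|/\kappa(J))^{1/2}$. That functional can be estimated directly. Under misspecification, its value at $f^*$ no longer describes the best mixture.

## 3 Discussion of the compatibility condition

From now on $\delta=1/10$, so that $\lambda^2\asymp L/n$. For a set $\mathcal H$ of mixtures, let $r_{\rm mix}(\mathcal H)$ be the infimum of the $r$ for which some certified aggregate, honest over $\mathcal P_{\rm mix}$, satisfies
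$$\mathbf P_f(\hat r\le r)\ge 9/10\qquad\text{for all }f\in\mathcal H .$$
Define $r_{\rm all}(\mathcal H)$ in the same way with $\mathcal P_{\rm all}$. The estimator $\tilde f$ need not be a mixture.

### 3.1 Lower bounds for nearly-$D$-sparse mixtures

**Theorem 3.1.** *Let $K\ge n^2\vee10^6$, $n\ge\log K$ and $\kappa\in(0,1]$. There is a dictionary with $m=1/2$, $M=3/2$ and $\kappa(J)\ge\kappa/4$ for all $J$ such that, for all $2\le D\le\sqrt n$ and $\gamma\in[0,1]$,*
$$r_{\rm mix}\big(\mathcal H(\gamma,D)\big)\asymp\Big(\lambda\gamma+\frac{\lambda^2D}{\sqrt\kappa}\Big)\wedge\lambda,\qquad r_{\rm all}\big(\mathcal H(\gamma,D)\big)\asymp\Big(\lambda\gamma+\frac{\lambda^2D}{\kappa}\Big)\wedge\lambda .$$

The bounds of Section 2 are therefore optimal up to constants, logarithms included. For $D$-sparse targets, below the cap $\lambda$, the worst-case rates are these.

| Requirement | Rate |
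|---|---|
| estimate only | $D\log K/n$ |
| certify, honestly over mixtures | $D\log K/(n\sqrt\kappa)$ |
| certify, honestly over bounded densities | $D\log K/(n\kappa)$ |

### 3.2 Arbitrary dictionaries

Theorem 3.1 uses a particular dictionary. We now fix any dictionary and any mixture $f^*=f_{\pi^*}$, and set
$$\tau=1+n\,r_{\rm mix}(\{f^*\}).$$
The procedure here may be tailored to $f^*$, so a lower bound on $\tau$ applies to every honest procedure.

Write $a_j=f_j/f^*-1$ and $v_\pi=\sum_j\pi_ja_j$. Let $d_j(J)$ be the distance in $L^2(P^*)$ from $a_j$ to $\operatorname{span}\{a_k:k\in J\}$. Such weights were introduced for the Lasso by Dalalyan, Hebiri and Lederer (2017). Define
$$\gamma_n(J)=\max\Big\{\sum_j\pi_jd_j(J):\ \pi\in\mathbb B^K_+,\ \|v_\pi\|^2\le\frac1n\Big\},\qquad\Gamma=1+\min_J\big\{|J|+n\gamma_n(J)^2\big\}.$$
Thus $\Gamma$ is small when all mixtures statistically indistinguishable from $f^*$ are nearly sparse on a common set $J$, in the weighted sense. If $\pi^*$ is supported by $J$, then (1) and (4) below give $\Gamma\lesssim|J|/\kappa(J)$.

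**Theorem 3.2.** *For every dictionary, every mixture $f^*$ and every $n$:*

*(i)* $\ n\,\mathbf E\,\mathrm{KL}(f^*\|f_{\hat\pi})\le CL\,\Gamma$;

*(ii)* $\ \tau\le C(L\Gamma)^{1/2}$;

*(iii)* $\ \Gamma\le CL^4\tau^3$.

*In particular,*
$$\mathbf E\,\mathrm{KL}(f^*\|f_{\hat\pi})\le\frac{C\tau^3\log^5K}{n}. \tag{2}$$

The main assertion is (iii). Together with (ii), it says that $\tau$ is polylogarithmic in $K$ exactly when $\Gamma$ is. By (2), another estimator can be nearly parametric at a point where the MLE is not, but it cannot honestly report this.

To read (iii) as a compatibility condition, apply the definition of $\gamma_n$ to $(1-t)\pi^*+t\pi$ with $1/t=\max(1,\sqrt n\|v_\pi\|)$. This gives
$$\sum_j\pi_jd_j(J)\le\gamma_n(J)\big(1+\sqrt n\|v_\pi\|\big)\qquad\text{for all }\pi\in\mathbb B^K_+. \tag{3}$$
Suppose that $\tau\le t_0$ for infinitely many $n$. A single $J$ then attains $\Gamma$ for infinitely many of these $n$. Letting $n\to\infty$ in (3), we get
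$$|J|\le CL^4t_0^3,\qquad\sum_{j\notin J}\pi_jd_j(J)\le CL^2t_0^{3/2}\,\|f_\pi-f^*\|_\nu\quad\text{for all }\pi\in\mathbb B^K_+ .$$

### 3.3 Optimality of the cube

In a regular $K$-dimensional model, testing costs $\sqrt K/n$ and estimation costs $K/n$. One might therefore expect $\tau^2$ in (2). This is false.

**Theorem 3.3.** *For every $K\ge3$ there is a dictionary with $m=1/2$, $M=3/2$, and an element $f^*$ of it, such that*
$$\tau\le C(K\log K)^{1/3}\ \text{ for all }n,\qquad\liminf_{n\to\infty}n\,\mathbf E\,\mathrm{KL}(f^*\|f_{\hat\pi})\ge\frac{K-1}4 .$$

## 4 Conclusion

On the simplex, adaptation to sparsity can be certified from the data, and compatibility sets the price. The price is $\kappa^{-1/2}$ when the model is trusted and $\kappa^{-1}$ when it is not. For every bounded dictionary, a weighted form of compatibility is necessary for certifying a nearly parametric error.

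We have not optimized the powers of $\log K$ in Theorem 3.2 or the dependence on $m$ and $M$. We also do not claim that the certificates can be computed in polynomial time. Whether the factor $\kappa^{-1/2}$ can be attained efficiently is open.

## 5 Proofs of the upper bounds

Let $\pi,\pi^*\in\mathbb B_+^K$ and $x=\pi-\pi^*$. Since $\|\pi_{J^c}\|_1-\|\pi^*_{J^c}\|_1\le\|x_J\|_1$, we have $\|x_{J^c}\|_1\le\|x_J\|_1+2\|\pi^*_{J^c}\|_1$. Hence
$$\|x\|_1\le4\|\pi^*_{J^c}\|_1+\big(3\|x_J\|_1-\|x_{J^c}\|_1\big). \tag{4}$$

### 5.1 Proof of Theorem 2.1

By Proposition 5.1 of Dalalyan and Sebbar (2017), with probability at least $1-\delta$ the gradient of $L_n-\mathbf EL_n$ has sup-norm at most $\zeta$ on the whole simplex. On this event, with $\Delta(\pi)=L_n(\pi)-L_n(\hat\pi)\ge0$,
$$\big|\Delta(\pi)-\mathcal E(f_\pi)+\mathcal E(f_{\hat\pi})\big|\le\zeta\|\pi-\hat\pi\|_1\qquad\text{for all }\pi. \tag{5}$$
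Taking $\pi=\pi^*$ gives $\mathcal E(f_{\hat\pi})\le\zeta\|\pi^*-\hat\pi\|_1-\Delta(\pi^*)\le\hat r_{\rm ML}$. This proves honesty.

Let $\pi'$ attain the maximum defining $\hat r_{\rm ML}$, and put $y=\|\pi'-\pi^*\|_1\vee\|\hat\pi-\pi^*\|_1$. Since $\hat r_{\rm ML}\ge0$, we have $\Delta(\pi')\le2\zeta y$. By (5), $\mathcal E(f_{\hat\pi})\le\zeta y$ and $\mathcal E(f_{\pi'})\le5\zeta y$.

Strong convexity of $-\log$ and optimality of $\pi^*$ give $\mathcal E(f_\pi)\ge m\|f_\pi-f_{\pi^*}\|_\nu^2/(2M^2)$. Thus (1) and (4) yield
$$y\le4\|\pi^*_{J^c}\|_1+C\big(|J|\lambda y/\kappa(J)\big)^{1/2}.$$
It follows that $y\lesssim\|\pi^*_{J^c}\|_1+\lambda|J|/\kappa(J)$. Finally, $\hat r_{\rm ML}\le2\zeta y$. ∎

### 5.2 Proof of Theorem 2.2

We use a confidence region defined by linear contrasts, in the spirit of the polyhedral estimates of Juditsky and Nemirovski (2020).

Let $J\ne\varnothing$ with $\kappa(J)>0$, and let $\omega\in\{\pm1\}^J$. The function $x\mapsto3\omega^\top x_J-\|x_{J^c}\|_1$ is concave and positively homogeneous. By (1) and the minimax theorem, there is $u_{J,\omega}$ in the span of the dictionary such that $\|u_{J,\omega}\|_\nu\le3(|J|/\kappa(J))^{1/2}$ and
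$$3\omega^\top x_J-\|x_{J^c}\|_1\le\int u_{J,\omega}\sum_jx_jf_j\,d\nu\quad\text{whenever }\sum_jx_j=0. \tag{6}$$

Call $u_{J,\omega}$ a contrast of order $|J|$, and count $f_1,\dots,f_K$ as further contrasts of order 1. There are at most $(3K)^D$ contrasts of order $D$. Retain the orders with $D\lambda^2\le c$, for a small constant $c$. For each retained contrast $u$, let $\hat\mu(u)$ be the median-of-means estimator (A1) of $\int uf^*d\nu$, with failure probability $\delta(6K)^{-D}$. Set
$$\mathcal S=\Big\{\pi:\ \Big|\hat\mu(u)-\int uf_\pi\,d\nu\Big|\le C\lambda\sqrt D\,\|u\|_\nu\ \text{ for every retained }u,\ D\text{ being its order}\Big\}.$$
Since $\operatorname{Var}u(X_1)\le M\|u\|_\nu^2$, a union bound gives $\pi^*\in\mathcal S$ with probability at least $1-\delta$.

Choose $\tilde\pi\in\mathcal S$, and put $\tilde f=f_{\tilde\pi}$ and $\hat r=\max_{\pi\in\mathcal S}\mathrm{KL}(f_\pi\|\tilde f)$. If $\mathcal S$ is empty, put $\tilde f=f_1$ and $\hat r=\log V$. This pair is honest, and $\hat r\le\log V$ always.

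The claimed bound is therefore trivial if $\lambda^2(|J|\vee1)>c$. Otherwise, suppose $\pi^*\in\mathcal S$, take $\pi\in\mathcal S$ and put $x=\pi-\pi^*$. Use (4), and (6) with $\omega$ the signs of $x_J$, to get
$$\|x\|_1\le4\|\pi^*_{J^c}\|_1+C\lambda|J|/\sqrt{\kappa(J)}.$$
The contrasts $f_j$ give
$$\|f_\pi-f^*\|_\nu^2=\sum_jx_j\int f_j(f_\pi-f^*)\,d\nu\le C\lambda\|x\|_1 .$$
This applies to $\tilde\pi$ as well, and the triangle inequality completes the proof. ∎

### 5.3 Proof of Theorem 3.2(i)

Write $R_nv=\frac1n\sum_i\epsilon_iv(X_i)$, with independent random signs $\epsilon_i$, and let $P_n$ be the empirical measure. We have $\mathcal E(f_{\hat\pi})\le(P_n-P^*)\log(1+v_{\hat\pi})$. The map $t\mapsto\log(1+t)$ is $V$-Lipschitz on the range of the $v_\pi$. Symmetrization and (A2) give
$$\mathbf E\,\mathcal E(f_{\hat\pi})\le\mathbf E\sup_\pi\big[2(P_n-P^*)\log(1+v_\pi)-\mathcal E(f_\pi)\big]\le\mathbf E\sup_\pi\big[4VR_nv_\pi-c\|v_\pi\|^2\big]. \tag{7}$$

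Fix $J$ and put $D=|J|+1$. Let $\Pi$ be the projection onto $\operatorname{span}\{a_k:k\in J\}$. Set $b_j=a_j-\Pi a_j$ and $q_j=d_j(J)+\lambda D$. The residuals $b_j$ may take large values. We show that they do so only on a common small set.

By (A3), applied to the functions $\Pi a_j/q_j$, there is a probability vector $w$ such that, pointwise and for all $j$,
$$\frac{(\Pi a_j)^2}{q_j^2}\le D\sum_kw_k\frac{(\Pi a_k)^2}{q_k^2}\le\frac{2V^2}{\lambda^2}+2DF,\qquad F=\sum_kw_k\frac{b_k^2}{q_k^2}.$$
Since $P^*F\le1$, the set $B=\{F>1/(D\lambda^2)\}$ has $P^*(B)\le D\lambda^2$. Outside $B$ we have $|b_j|/q_j\le C/\lambda$ for all $j$. Also $\|b_j\|\le q_j$. Bernstein's inequality and a union bound show that $Z_2=\max_j|R_n(b_j\mathbf 1_{B^c})|/q_j$ satisfies
$$(\mathbf EZ_2^2)^{1/2}\lesssim\sqrt{L/n}+L/(n\lambda)\lesssim\lambda .$$

Let $Z_1$ be the supremum of $R_n(u\mathbf 1_{B^c})$ over the unit ball of the range of $\Pi$. Expanding in an orthonormal basis gives $\mathbf EZ_1^2\le D/n$. By (3),
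$$R_nv_\pi\le VP_n(B)+Z_1\|v_\pi\|+Z_2\big(\lambda D+\gamma_n(J)+\sqrt n\,\gamma_n(J)\|v_\pi\|\big).$$
Maximizing over $\|v_\pi\|$ bounds (7) by a constant times $\lambda^2D+\lambda\gamma_n(J)+\lambda^2n\gamma_n(J)^2$. This is at most $C\lambda^2(D+n\gamma_n(J)^2)$. ∎

### 5.4 Proof of Theorem 3.2(ii)

We use the classical chi-square test in the following form.

**Lemma 5.1.** *Let $E$ be a $k$-dimensional space of centered functions in $L^2(P^*)$, with $k\ge1$, and let $\eta\le1/10$. There is a test, with both error probabilities at most $\eta$, of $f^*$ against the mixtures satisfying $n\|\Pi_Ev_\pi\|^2\ge C\sqrt k\log(1/\eta)$.*

*Proof.* Let $(\varphi_l)$ be an orthonormal basis of $E$. On $N\ge2$ observations, form the $U$-statistic with kernel $\sum_l\varphi_l(x)\varphi_l(x')$. Under $f_\pi$, its mean is $\|\Pi_Ev_\pi\|^2$ and its variance is at most
$$\frac{4V\|\Pi_Ev_\pi\|^2}N+\frac{2V^2k}{N(N-1)}.$$
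By Chebyshev's inequality, it distinguishes $f^*$ from $N\|\Pi_Ev_\pi\|^2\ge C\sqrt k$ with errors at most $1/4$. Take a majority vote over $\lceil8\log(1/\eta)\rceil$ blocks. If $n$ is too small to form these blocks, the alternative is empty for $C$ large, because $\|v_\pi\|\le V$. ∎

Fix $J$ and keep the notation $\Pi$, $b_j$. By (3) and the minimax theorem, there is $u$ in the span of the $a_j$, with $\|u\|\le1$, such that
$$\sum_j\pi_jd_j(J)\le\gamma_n(J)\big(1+\sqrt n\langle u,v_\pi\rangle\big)\qquad\text{for all }\pi .$$
Apply Lemma 5.1 to the range of $\Pi$ and to $\mathbb Ru$ with $\eta=1/30$, and to each $\mathbb Rb_j$ with $\eta=1/(30K)$. Omit the spaces that are zero. Under $f^*$, all the tests accept with probability at least $9/10$.

A mixture that belongs to none of the alternatives satisfies
$$\|v_\pi\|^2=\|\Pi v_\pi\|^2+\sum_j\pi_j\langle b_j,v_\pi\rangle\lesssim\frac{\sqrt{|J|}}n+\lambda\sum_j\pi_jd_j(J)\lesssim\frac{\sqrt{|J|}}n+\lambda\gamma_n(J).$$
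For the best $J$, such a mixture has $\mathrm{KL}(f_\pi\|f^*)\le r:=C\sqrt{L\Gamma}/n$. Output the fixed density $f^*$, with certificate $r$ if all the tests accept and $\infty$ otherwise. Any mixture with $\mathrm{KL}(f_\pi\|f^*)>r$ is rejected with probability at least $9/10$, so this pair is honest. ∎

### 5.5 Proof of Theorem 3.3

Let $N=K-1$ and $k=\lceil(NL)^{2/3}\rceil$. By (A4), there is $Z\in\{\pm1\}^{k\times N}$ with
$$\|x\|_2^2\lesssim\|Zx\|_2^2/k+\|x\|_1^2L/k\qquad\text{for all }x\in\mathbb R^N. \tag{8}$$
Changing the signs of columns preserves (8). We choose these signs at the end of the proof.

Let $\nu$ be uniform on the triples $(\xi,\epsilon,y)\in\{\pm1\}^N\times\{\pm1\}\times[k]$. Take
$$f^*=f_K=1,\qquad f_j=1+\tfrac14(\xi_j+\epsilon Z_{yj}),\quad j\le N.$$
With $x=(\pi_1,\dots,\pi_N)$, we have $16\|v_\pi\|^2=\|x\|_2^2+\|Zx\|_2^2/k$.

*The certificate.* Apply Lemma 5.1, with $\eta=1/20$, to the $k$-dimensional space of functions $\epsilon\varphi(y)$ and to the line spanned by $\sum_j\xi_j$. Since $x\ge0$, a mixture outside both alternatives satisfies
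$$\|Zx\|_2^2/k\lesssim\sqrt k/n,\qquad\|x\|_1^2\lesssim N/n.$$
By (8), $n\|v_\pi\|^2\lesssim\sqrt k+NL/k\lesssim(KL)^{1/3}$. The bound on $\tau$ follows as in Section 5.4.

*The MLE.* The functions $a_1,\dots,a_N$ are linearly independent. Let $\mathcal K$ be the cone they generate and $g$ a standard Gaussian vector in their span. By the classical theory of boundary parameters (Chernoff, 1954; Self and Liang, 1987), $\sqrt n\,v_{\hat\pi}$ converges in law to the projection $\Pi_{\mathcal K}g$. Fatou's lemma gives
$$\liminf_n\,n\,\mathbf E\,\mathrm{KL}(f^*\|f_{\hat\pi})\ge\tfrac12\mathbf E\|\Pi_{\mathcal K}g\|^2 .$$

Multiplying the columns of $Z$ by signs $\omega_j$ produces a cone isometric to the cone $\mathcal K_\omega$ generated by the $\omega_ja_j$. We average over $\omega$; the resulting identity is a special case of Klivans and Swartz (2011).

For $T\subset[N]$, let $\Pi_T$ be the projection onto $\operatorname{span}\{a_j:j\in T\}$. For almost every $g$, exactly one $\omega$ makes $T$ the support of $\Pi_{\mathcal K_\omega}g$. Indeed, on $T$ the signs must be those of the coefficients of $\Pi_Tg$, and off $T$ they must be opposite to those of $\langle a_j,g-\Pi_Tg\rangle$. For this $\omega$, the projection equals $\Pi_Tg$. Hence
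$$2^{-N}\sum_\omega\mathbf E\|\Pi_{\mathcal K_\omega}g\|^2=2^{-N}\sum_T|T|=N/2 ,$$
and some choice of signs attains at least this average. ∎

## 6 Proofs of the lower bounds

Both proofs use the usual reduction from confidence sets to tests.

**Lemma 6.1.** *Let $(\tilde f,\hat r)$ be honest over $\mathcal P\supset\mathcal P_{\rm mix}$. Let $\mathcal N$ be a finite set of mixtures with $\mathbf P_f(\hat r\le r)\ge9/10$ for all $f\in\mathcal N$. Let $f^0\in\mathcal N$ and $f^1\in\mathcal P$ be random densities, and suppose that the corresponding marginal laws $Q_0,Q_1$ of the sample satisfy $\mathrm{TV}(Q_0,Q_1)\le1/2$. Then, with probability at least $1/5$,*
$$h(f^1,\mathcal N)\le2\sqrt r+\min_\pi\mathrm{KL}(f^1\|f_\pi)^{1/2}. \tag{9}$$

*Proof.* The event $A=\{\hat r\le r,\ h(\tilde f,\mathcal N)\le\sqrt r\}$ has $Q_0(A)\ge8/10$, so $Q_1(A)\ge3/10$. If the true density violates (9), then $\mathcal E(\tilde f)>r\ge\hat r$ on $A$, so $A$ has probability at most $1/10$ under that density. Hence (9) has probability at least $3/10-1/10$. ∎

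### 6.1 Proof of Theorem 3.1

Let $\rho_j$ be the Rademacher functions on $[0,1]$. Take the *short* components $f_j=1+\sqrt\kappa\rho_j/2$ for $j\le K/2$, and the *long* components $f_j=1+\rho_j/2$ for $j>K/2$. Orthogonality gives $\kappa(J)\ge\kappa/4$, so the upper bounds follow from Section 2.

Put $x=\sqrt{L/(2n)}$. We begin with a standard second-moment computation for sparse priors (see Baraud, 2002). Fix a pool of at least $K/4$ indices, and a density $g_0\ge1/2$ that is a function of the $\rho_j$ outside the pool. Let $S$ be a uniform subset of the pool, of size $s\le\sqrt n$. Suppose that $g_S=g_0+\frac y2\sum_{j\in S}\rho_j$ is a density, with $0\le y\le x$.

Let $S'$ be an independent copy of $S$. Comparing the hypergeometric law with the binomial law, we get
$$1+\chi^2\big(\mathbf Eg_S^{\otimes n},g_0^{\otimes n}\big)\le\mathbf Ee^{ny^2|S\cap S'|/2}\le\Big(1+\frac{4s}KK^{1/4}\Big)^s\le e^{4K^{-1/4}}\le\frac54 .$$
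Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
$$\mathrm{TV}\big(\mathbf Eg_S^{\otimes n},g_0^{\otimes n}\big)\le1/4. \tag{10}$$

*Honesty over mixtures.* Consider the two choices
$$(\eta,d)=\Big(1\wedge\frac{(D-1)x}{\sqrt\kappa},\,D-1\Big)\qquad\text{and, if }\gamma\ge x,\qquad(\eta,d)=\big(\gamma,\lceil\gamma/x\rceil\big).$$
In both cases $\eta\ge x$. Put $s=\lceil\eta/x\rceil\le2\eta/x$, and note that $s,d\le\sqrt n$. Let $S_0$ be a uniform set of $d$ short indices other than 1, and $S_1$ a uniform set of $s$ long indices. Define
$$f^0=(1-\eta)f_1+\frac\eta d\sum_{j\in S_0}f_j,\qquad f^1=(1-\eta)f_1+\frac\eta s\sum_{j\in S_1}f_j .$$
Then $f^0\in\mathcal H(\gamma,D)$. Both densities have the form $g_S$, with the same $g_0=1+(1-\eta)\sqrt\kappa\rho_1/2$. Thus (10) gives $\mathrm{TV}(Q_0,Q_1)\le1/2$.

For all $S_0$ and $S_1$,
$$h^2(f^0,f^1)\ge\tfrac16\|f^0-f^1\|_\nu^2\ge\frac{\eta^2}{24s}\ge\frac{\eta x}{48}.$$
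Lemma 6.1 yields $r_{\rm mix}\ge\eta x/192$. The two choices of $\eta$ give the two terms of the claim. When $\gamma<x$, the first choice already dominates.

*Honesty over bounded densities.* Since $r_{\rm all}\ge r_{\rm mix}$, it remains to obtain the term $(\lambda^2D/\kappa)\wedge\lambda$. Put
$$s=\Big\lfloor\frac D{56\kappa}\wedge\frac1{2x}\Big\rfloor.$$
If $s=0$, the bound $r_{\rm mix}\gtrsim x^2$ suffices. Otherwise, let $S$ be a uniform set of $s$ long indices, and define
$$f^0=\frac1D\sum_{j\le D}f_j,\qquad f^1=f^0+\frac x2\sum_{j\in S}\rho_j .$$
Then $1/4\le f^1\le7/4$ and $h^2(f^0,f^1)\ge sx^2/28$. Also, (10) applies with $g_0=f^0$.

The mixture $(1-sx)f^0+x\sum_{j\in S}f_j$ differs from $f^1$ by $sx(f^0-1)$. Bounding KL by $\chi^2$, we get
$$\min_\pi\mathrm{KL}(f^1\|f_\pi)\le\frac{s^2x^2\kappa}{2D}\le\frac{sx^2}{112}.$$
Lemma 6.1 gives $r_{\rm all}\ge sx^2/448$, as required. ∎

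### 6.2 Proof of Theorem 3.2(iii)

We construct a prior by projecting weak Gaussian noise onto the set of mixtures, with a drift that keeps the prior mean close to $f^*$. An honest certificate forces this projection to be small. Its optimality conditions then produce the set $J$.

Equip $H=\operatorname{span}\{a_j\}$ with the inner product $(u,v)=n\langle u,v\rangle$ and the corresponding norm $|\cdot|$. The polytope $\mathcal C=\operatorname{conv}\{a_j\}$ contains 0.

Let $w$ be a random element of $\mathcal C$ and $w'$ an independent copy. For the random mixture $f^1=f^*(1+w)$ and for $f^0=f^*$,
$$1+\chi^2(Q_1,Q_0)=\mathbf E(1+\langle w,w'\rangle)^n\le\mathbf Ee^{(w,w')}.$$
Lemma 6.1, with $\mathcal N=\{f^*\}$ and $r=\tau/n$, therefore gives a constant $C_1$ such that
$$\mathbf Ee^{(w,w')}\le2\quad\Longrightarrow\quad\mathbf P\big(|w|^2\le C_1\tau\big)\ge1/5. \tag{11}$$

**Step 1: the prior.** For a large constant $A\ge1$, set
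$$G_0=AL\tau,\qquad\sigma^2=\frac1{10G_0},\qquad\beta=10G_0 .$$
Let $g$ be a standard Gaussian vector in $H$. By Brouwer's theorem, there is $\mu\in\mathcal C$ such that
$$v=\Pi_{\mathcal C}(\sigma g-\beta\mu)\qquad\text{satisfies}\qquad\mathbf Ev=\mu .$$
Put $G=\sigma\mathbf E(g,v)$. Since $0\in\mathcal C$, we have $(\sigma g-\beta\mu-v,v)\ge0$. Taking expectations,
$$\mathbf E|v|^2+\beta|\mu|^2\le G. \tag{12}$$

We also need a reverse inequality. Let $\Phi$ be the smallest face of $\mathcal C$ containing $v$. By (A5), $G=\sigma^2\mathbf E\dim\Phi$. By Carathéodory's theorem, $v\in\operatorname{span}\{a_j:j\in\hat T\}$ for a nonempty random set with $|\hat T|\le\dim\Phi+1$.

For fixed $T$, the projection onto $\operatorname{span}\{a_j:j\in T\}$ satisfies $\mathbf Ee^{|\Pi_Tg|^2/4}\le2^{|T|/2}$. Hence
$$\mathbf E\max_{T\ne\varnothing}\big(|\Pi_Tg|^2-12L|T|\big)\le4\log\sum_{k\ge1}\big(\sqrt2K^{-2}\big)^k\le0 .$$
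The Cauchy-Schwarz inequality now gives
$$G^2\le\sigma^2\,\mathbf E|\Pi_{\hat T}g|^2\,\mathbf E|v|^2\le12L(G+\sigma^2)\,\mathbf E|v|^2. \tag{13}$$

**Step 2: $G<G_0$.** Suppose not, and put $w=(G_0/G)^{1/2}v\in\mathcal C$. This is a $\sigma$-Lipschitz function of $g$. By (12) and (13),
$$|\mathbf Ew|^2\le\frac1{10},\qquad\frac{A\tau}{24}\le\mathbf E|w|^2\le G_0 .$$
Apply (A6) conditionally on $w'$, and then the Cauchy-Schwarz inequality:
$$\big(\mathbf Ee^{(w,w')}\big)^2\le\Big(\mathbf Ee^{(\mathbf Ew,w')+\sigma^2|w'|^2/2}\Big)^2\le\mathbf Ee^{2(\mathbf Ew,w)}\;\mathbf Ee^{\sigma^2|w|^2}.$$
Since $\sigma^2\le1/10$, (A6) bounds the first factor by $e^{0.22}$. Using $|w|^2\le2G_0+2(|w|-\mathbf E|w|)^2$, it bounds the second by $e^{0.2}(1-4\sigma^4)^{-1/2}$. Thus $\mathbf Ee^{(w,w')}\le2$.

On the other hand, $\operatorname{Var}|w|\le1$ and $\mathbf E|w|^2\ge A\tau/24$. For $A$ large, Chebyshev's inequality gives $\mathbf P(|w|^2\le C_1\tau)<1/5$. This contradicts (11).

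**Step 3: every large set of components has a redundant element.** Define the slacks
$$S_j=(\sigma g-\beta\mu-v,\,v-a_j)\ge0,\qquad t_j=\mathbf ES_j .$$
Expanding the product gives $t_j\le G+(1+\beta)(\mu,a_j)$. By (12) and Step 2, $|\mu|\le1$. Hence
$$\sum_j\pi_jt_j\le11G_0\big(1+|v_\pi|\big)\qquad\text{for all }\pi\in\mathbb B^K_+. \tag{14}$$

Say that $T\subset[K]$ *covers* $j$ if the distance in $H$ from $a_j$ to $\operatorname{span}\{a_k:k\in T\}$ is at most $24\sqrt L\,t_j/\sigma$. Put $p=\lceil16G_0/\sigma^2\rceil$. We claim that every $I\subset[K]$ of size $p+1$ contains an index $j$ covered by $I\setminus\{j\}$.

Suppose not. For each $j\in I$, the distance $h_j$ from $a_j$ to the affine hull of the other $a_k$, $k\in I$, then exceeds $24\sqrt L\,t_j/\sigma$. In particular, these points are affinely independent. Let $U$ be the $p$-dimensional direction space of their affine hull. Let $\theta_j\in U$ be the gradient of the $j$-th barycentric coordinate, so that $|\theta_j|=1/h_j$ and $\sum_j\theta_j=0$.

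The vector $z=\Pi_Ug$ equals $\sum_{j\in I}(\theta_j,g)a_j$. Its coefficients sum to zero, so
$$(\sigma g-\beta\mu-v,\,z)=-\sum_{j\in I}(\theta_j,g)S_j. \tag{15}$$

Let $\Omega$ be the event that $|(\theta_j,g)|\le3\sqrt L/h_j$ for all $j\in I$. It is symmetric in $g$, so $\mathbf E[(\mu,z)\mathbf 1_\Omega]=0$. Also $\mathbf P(\Omega^c)\le1/12$ and $\mathbf E|z|^4\le3p^2$, so $\mathbf E[|z|^2\mathbf 1_\Omega]\ge p/2$. Integrating (15) over $\Omega$ and using $\mathbf E|v|^2\le G_0$, we obtain
$$\frac{\sigma p}2\le\sqrt{G_0p}+3\sqrt L\sum_{j\in I}\frac{t_j}{h_j}<\frac{\sigma p}4+\frac{\sigma(p+1)}8\le\frac{\sigma p}2 .$$
This contradiction proves the claim.

**Step 4: one small set covers every index.** We use a sampling argument familiar from the theory of inference dimension (Kane et al., 2017). Covering is monotone in $T$. By Step 3, a set $I$ of size $2p+2$ therefore has at most $p$ elements $j$ not covered by $I\setminus\{j\}$.

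Let $R\subset[K]$ have at least $2p+2$ elements. Choose $I\subset R$ of size $2p+2$ uniformly, and then $j\in I$ uniformly. The set $I\setminus\{j\}$ covers $j$ with probability greater than $1/2$. So some $T\subset R$ of size $2p+1$ covers at least half of $R\setminus T$. It also covers its own elements.

Start from $R=[K]$ and repeat with the indices not yet covered. After at most $\log_2K$ rounds, fewer than $2p+2$ indices remain. Let $J$ be the union of these indices and of the chosen sets. Then $J$ covers every index, which means
$$|J|\lesssim pL\lesssim LG_0^2,\qquad\sqrt n\,d_j(J)\le24\sqrt L\,t_j/\sigma\quad\text{for all }j.$$
By (14), $n\gamma_n(J)^2\lesssim LG_0^2/\sigma^2\lesssim LG_0^3$. Therefore $\Gamma\lesssim LG_0^3\lesssim L^4\tau^3$. ∎

## Appendix A: Standard tools

**(A1) Median of means** (see Lugosi and Mendelson, 2019). Let $\eta\in(0,1/2)$ and $n\ge C\log(1/\eta)$. From $n$ independent copies of a variable with variance $s^2$, the median-of-means estimator has error at most $Cs\sqrt{\log(1/\eta)/n}$ with probability at least $1-\eta$.

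**(A2) Contraction with an offset** (Meir and Zhang, 2003). If $\phi$ is $a$-Lipschitz, then for any family of vectors $x(t)\in\mathbb R^n$ and any real function $b$,
$$\mathbf E\sup_t\Big[\sum_i\epsilon_i\phi(x_i(t))+b(t)\Big]\le\mathbf E\sup_t\Big[a\sum_i\epsilon_ix_i(t)+b(t)\Big].$$

**(A3) Optimal design** (Kiefer and Wolfowitz, 1960). If $x_1,\dots,x_K$ span a space of dimension at most $D$, there is a probability vector $w$ with $\ell(x_j)^2\le D\sum_kw_k\ell(x_k)^2$ for every $j$ and every linear form $\ell$.

**(A4) Restricted isometries** (Baraniuk et al., 2008). For $N\le K$ and $1\le s\le ck/\log K$, there is $Z\in\{\pm1\}^{k\times N}$ with $\frac12\|x\|_2\le\|Zx\|_2/\sqrt k\le\frac32\|x\|_2$ for all $s$-sparse $x$. Splitting an arbitrary $x$ into blocks of $s$ entries of decreasing magnitude gives
$$\|x\|_2\le2\|Zx\|_2/\sqrt k+4\|x\|_1/\sqrt s .$$
This implies (8). When $ck<\log K$, (8) is trivial.

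**(A5) Degrees of freedom** (Stein's identity, as used by Meyer and Woodroofe, 2000). The projection onto a polytope $\mathcal C$ is Lipschitz and piecewise affine. Its divergence at almost every $y$ is the dimension of the smallest face $\Phi(y)$ containing $\Pi_{\mathcal C}y$. Hence $\mathbf E(g,\Pi_{\mathcal C}(y+\sigma g))=\sigma\mathbf E\dim\Phi(y+\sigma g)$.

**(A6) Gaussian concentration** (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). If $F$ is a real $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbf Ee^{t(F-\mathbf EF)}\le e^{t^2\sigma^2/2}$ for all $t$. Consequently $\operatorname{Var}F\le\sigma^2$, and $\mathbf Ee^{t(F-\mathbf EF)^2}\le(1-2t\sigma^2)^{-1/2}$ for $0\le t<1/(2\sigma^2)$.

## References

- Baraniuk, R., Davenport, M., DeVore, R., Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
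- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Bellec, P. (2016). Adaptive confidence sets in shape restricted regression. arXiv:1601.05766.
- Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Carpentier, A., Eisert, J., Gross, D., Nickl, R. (2019). Uncertainty quantification for matrix compressed sensing and quantum tomography problems. *High Dimensional Probability VIII*.
- Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
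- Dalalyan, A., Hebiri, M., Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.
- Dalalyan, A., Sebbar, M. (2017). Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. arXiv preprint.
- Jia, Z., Polyanskiy, Y. (2025). Gaussian sequence model: sample complexities of testing, estimation and LFHT. arXiv preprint.
- Juditsky, A., Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* 14.
- Kane, D., Lovett, S., Moran, S., Zhang, J. (2017). Active classification with comparison queries. *FOCS*.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Klivans, C., Swartz, E. (2011). Projection volumes of hyperplane arrangements. *Discrete Comput. Geom.* 46.
- Lugosi, G., Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
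- Meir, R., Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.
- Meyer, M., Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.
- Nickl, R., van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.
- Rigollet, P., Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
- Self, S., Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.* 82.
- van de Geer, S. (2017). Some exercises with the Lasso and its compatibility constant. arXiv:1701.03326.
- Wei, Y., Wainwright, M., Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.
- Zhang, Y., Wainwright, M., Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
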